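# The Sample Complexity of Multi-Observation Regression Has Infinitely Many Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-observation losses let one fit a simple model to a higher-order statistic of $Y$ given $X$, even when the conditional distribution itself is complicated. We ask how many samples are needed for excess risk $\varepsilon^2$ when the model is correct, the design on $[0,1]^d$ is unknown, and the conditional distribution is $K$-Lipschitz in total variation. For squared losses and $K$ any power of $1/\varepsilon$, the worst-case answer is, up to a factor $\varepsilon^{o(1)}$,

$$\max\Big\{\varepsilon^{-2},\ K^{\frac d2}\varepsilon^{-\frac{d+4}4},\ K^{\frac{4d}5}\varepsilon^{-\frac{3d+4}{10}},\ K^{\frac{10d}{11}}\varepsilon^{-\frac{5d+4}{22}},\ K^{\frac{22d}{23}}\varepsilon^{-\frac{7d+4}{46}},\ \dots\Big\}.$$

In every dimension, infinitely many of these terms dominate in turn. The lower bound holds for the risk measure MINVAR with constant hypotheses, and a polynomial-time algorithm matches it. With $K^d$ samples, the optimal convergence exponent for $m$-observation losses decays like $1/\log m$. For empirical risk minimization on metasamples, it decays at least as fast as $1/m$.

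## 1 Introduction

A loss $\ell(f(x),y_1,\dots,y_m)$ that reads several labels at once can target statistics that ordinary losses cannot (Casalaina-Martin et al., 2017). Examples are the variance and MINVAR, the expected minimum of $m$ draws. Data sets rarely supply several labels at one $x$. Frongillo, Mehta, Morgan and Waggoner (2018), henceforth FMMW, therefore merge nearby data points into *metasamples* and run empirical risk minimization (ERM) on those.

FMMW assume that the conditional law is $K$-Lipschitz on $[0,1]^d$. For a parametric class, they reach excess risk $\varepsilon^2$ with $\tilde O((K/\varepsilon^2)^{d+1})$ samples under any design. This improves to $\tilde O((K/\varepsilon^2)^d)$ under a uniform design and strong convexity. Their lower bounds show that $2^d$ unrelated regions force $\Omega(2^{d/2})$ samples, even for a constant variance.

The method is most attractive when the statistic is simple and the conditional law is not. We therefore study correctly specified models with $K$ large. Here $K^d$ is roughly the number of regions in which the law can be chosen freely. How far can the dependence on $K$ and $\varepsilon$ be improved?

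**Contributions.** Let $k_r=3\cdot2^r-1=2,5,11,23,\dots$, and let $K=\varepsilon^{-a}$ for a fixed $a\ge0$. We show that the sample complexity is governed by

$$\varepsilon^{-\nu(a)}:=\max\Big\{\varepsilon^{-2},\ \max_{r\ge0}\ K^{d(1-1/k_r)}\,\varepsilon^{-(2+d(r+1/2))/k_r}\Big\}.\tag{1}$$

Term $r+1$ overtakes term $r$ at $a=2/d+r-1/2+1/(3\cdot2^r)$, so there are infinitely many phases even for $d=1$.

- Our main result is a lower bound. If term $r$ attains the maximum and $m\ge k_r$, then every learner for MINVAR needs $\varepsilon^{-\nu(a)+o(1)}$ samples (Theorem 5 and Corollary 6).
- For every bounded squared $m$-observation loss, $O(\varepsilon^{-\nu(a)})$ samples suffice (Theorem 4).
- A budget of $O(K^d)$ samples becomes sufficient at $a=\log_2m+O(1)$. Metasample ERM requires $a\ge(m-1)/2$, however the metasamples are chosen from the features (§5).

One condition drives both bounds. Let $h_j$ be $K$ times the distance from a data point to its $j$th nearest data point, counting itself. Removing the order-$p$ part of the bias at that point, for $p\ge3$, calls for

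$$h_p\,h_{p+1}\cdots h_{2p-1}\lesssim\varepsilon .$$

The disjoint windows $[3,5],[6,11],[12,23],\dots$ produce the phases.

**Earlier work.** The closest results concern a constant conditional variance, so $m=2$, with a fixed smoothness constant. They correspond to the term $r=0$. Robins et al. (2008) obtained that rate by averaging over unusually close pairs. Shen et al. (2020) proved it optimal using designs with gaps, a device we also use. Aronow and Lopatto (2026) did so for design densities bounded below.

For smoother regression functions, Aronow and Lopatto (2026) and Dobriban et al. (2026) correct a close pair using points at one coarser scale. The former also prove a nearly matching lower bound by correlating the design with the regression function. We use such a correlation too, on a hierarchy of scales.

For integral functionals of a density, terms beyond the quadratic one do not change the rate (Kerkyacharian and Picard, 1996). Formula (1) shows that in our setting, terms of arbitrarily high order do.

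## 2 Background: Losses and Sample Complexity

Fix $m\ge2$ and a kernel $\psi:\mathcal Y^m\to[-1,1]$, symmetric without loss of generality. The loss $(r-\psi(y_1,\dots,y_m))^2$ elicits $\Gamma(P)=\mathbb E_{P^m}\psi$. For MINVAR, $\mathcal Y=[0,1]$ and $\psi=\min$.

The hypotheses are $f_\beta(x)=\langle\beta,\phi(x)\rangle$ with $\|\beta\|\le1$, where $\phi$ is a fixed finite-dimensional feature map with $\|\phi\|\le1$. An *instance* consists of a design $\mathcal D$ on $[0,1]^d$ and conditional laws $\mathcal D_x$ such that:

- **(A1)** $D_{TV}(\mathcal D_x,\mathcal D_{x'})\le K\|x-x'\|_2$, where $K\ge1$.
- **(A2)** $\mathbb E[\phi(X)\phi(X)^\top]\succeq\sigma I$ for a fixed $\sigma>0$, so the risk is strongly convex.
- **(A3)** $\Gamma(\mathcal D_x)=f_{\beta^*}(x)$ for some $\beta^*$ and all $x$.

The first two assumptions appear in FMMW. The third holds in their lower bounds and experiments, but their upper bounds do not need it. The *constant class* is $\phi\equiv1$.

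The excess risk of $\hat f$ is $\|\hat f-f_{\beta^*}\|^2_{L_2(\mathcal D)}$. Let $N(\varepsilon,K)$ be the least number of i.i.d. pairs $(X,Y)$ with which some learner has expected excess risk at most $\varepsilon^2$ on every instance. The learner is not told $\mathcal D$. Asymptotics are as $\varepsilon\to0$. Constants $c,C>0$ may change from line to line and depend on all fixed parameters, including $m$ and $d$.

**The exponent.** For $u>0$ define

$$T(p)=\sum_{i\ge0}(1-2^ipu)_+,\qquad \Lambda(u)=(\tfrac12-u)_++T(3).$$

Summing the positive terms gives

$$\Lambda(u)=\max\Big\{0,\ \max_{r\ge0}\big[r+\tfrac12-(k_r-1)u\big]\Big\}.\tag{2}$$

Let $u(a)>0$ be the unique solution of $d(a+u)=2+d\Lambda(u)$. Solving this equation for each linear piece of (2) shows that

$$\nu(a)=d(a+u(a))=2+d\Lambda(u(a)).\tag{3}$$

**Lemma 1.**

1. $T$ is convex and nonincreasing, and $T(p)-T(2p)=(1-pu)_+$.
2. If $pu<1$ and $1\le q\le p$, then $T(p)-T(p+q)+qu\le 2q/(p+q)$.
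3. If $u\le1/3$, then $\Lambda(u)>\log_2(1/u)-2.1$.

Proofs for this section and the next are in §A.

## 3 Algorithm

A *schedule* is a sequence $\frac12=u_1=u_2\ge u_3\ge\dots\ge u_{2m-1}\ge0$ with

$$u_p+u_{p+1}+\dots+u_{2p-1}\ge1\qquad(3\le p\le m).\tag{4}$$

A *cluster* is a tuple of $2m-1$ distinct data points, numbered $(X_j,Y_j)$, with $K\|X_j-X_1\|_\infty\le\varepsilon^{u_j}$ for all $j$. Only its first two points must be very close.

**Lemma 2 (Bias).** There is a fixed linear combination $Z$ of the values of $\psi$ on $m$-subsets of $Y_1,\dots,Y_{2m-1}$ such that, for every cluster,

$$\Big|\mathbb E[Z\mid X_1,\dots,X_{2m-1}]-\tfrac12\big(\Gamma(\mathcal D_{X_1})+\Gamma(\mathcal D_{X_2})\big)\Big|\le C\varepsilon.$$

Some coefficients are negative. For $m=3$, with $i,j$ ranging over $\{3,4,5\}$,

$$Z=\sum_i\psi(Y_1,Y_2,Y_i)-\frac12\sum_{i<j}\big[\psi(Y_1,Y_i,Y_j)+\psi(Y_2,Y_i,Y_j)\big]+\psi(Y_3,Y_4,Y_5).$$

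**Lemma 3 (Sampling).** Let $0\le u\le u_{2m-1}$, let $n\ge K^d\varepsilon^{-du}$ be an integer, and put $n'=n\,\varepsilon^{d\sum_{j\ge2}(u_j-u)}$. Under any design, $4mn$ i.i.d. points contain at least $cn'$ disjoint clusters with probability at least $1-2e^{-cn'}$.

**Algorithm 1 (Cluster Regression).** Let $\eta=\sqrt{\sigma/18}$, and fix a finite $\eta$-net of the unit sphere in feature space.

1. For each $e$ in the net, let $A_e=\{x:\langle e,\phi(x)\rangle\ge2\eta\}$. Without reading the labels, greedily choose a maximal family of disjoint clusters among the data points in $A_e$.
2. Retain $e$ if its family has at least $c\varepsilon^{-2}$ clusters. Let $\bar Z_e$ and $\bar\phi_e$ be the averages of $Z$ and of $\frac12(\phi(X_1)+\phi(X_2))$ over the family.
3. Return $\hat\beta$ minimizing $\max_e|\bar Z_e-\langle\beta,\bar\phi_e\rangle|$ over $\|\beta\|\le1$. The maximum is over retained $e$, and is zero if there are none.

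For fixed $m$ and $\phi$, this takes polynomial time.

## 4 Risk Bounds

### 4.1 Upper bound

**Theorem 4.** For every kernel, every schedule and every $0\le u\le u_{2m-1}$, Algorithm 1 gives

$$N(\varepsilon,K)=O\Big(\max\big\{K^d\varepsilon^{-du},\ \varepsilon^{-2-d\sum_{j\ge2}(u_j-u)}\big\}\Big).$$

In particular, $N(\varepsilon,\varepsilon^{-a})=O(\varepsilon^{-\nu(a)})$ for all $a\ge0$ and $m\ge2$.

The first term makes neighbors at distance $\varepsilon^u/K$ typical. The second ensures that $\varepsilon^{-2}$ points have the atypically close neighbors that the schedule requires. The proof is in §B.

### 4.2 Lower bound

**Theorem 5.** Consider MINVAR with $m\ge2$ observations and the constant class. For every $a\ge0$ and $u\in[\frac1{m+1},\frac12)$,

$$N(\varepsilon,\varepsilon^{-a})\ge\varepsilon^{-\min\{d(a+u),\ 2+d\Lambda(u)\}+o(1)}.$$

This holds even for improper learners and for designs with density at most 3.

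**Proof sketch.** We arrange the feature space as a forest of nested cubes. Each node perturbs the conditional law by as much as (A1) allows, while $\Gamma$ stays constant. We seek two priors on such instances whose values of $\Gamma$ differ by about $\varepsilon$.

If no such priors give nearly the same data distribution, convex duality supplies a polynomial statistic that separates the two values. Because the design is unknown, the contributions of differently shaped groups of data points cannot cancel. We may therefore examine each shape separately.

Perturbing along roots of unity shows that a shape is useful only if it supports identities like those behind Lemma 2. We prove that every such shape occurs at most about $N\varepsilon^{d\Lambda(u)}$ times in expectation. Each occurrence contributes $O(\varepsilon^2)$ to the squared Hellinger distance. The full proof is in §C. ∎

**Corollary 6.** For MINVAR and the constant class, $N(\varepsilon,\varepsilon^{-a})=\varepsilon^{-\nu(a)+o(1)}$ whenever $(m+1)u(a)\ge1$. This condition holds if term $r$ attains the maximum in (1) and $m\ge k_r$.

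**Proof.** Theorem 4 gives the upper bound. If $u(a)<1/2$, apply Theorem 5 with $u=u(a)$ and use (3). Otherwise $\nu(a)=2$, and the usual two-point bound for Bernoulli labels independent of $X$ suffices.

If term $r$ attains the maximum in (1), then piece $r$ attains it in (2) at $u=u(a)$. Comparison with piece $r+1$ gives $(k_r+1)u(a)\ge1$. ∎

Thus $\nu(a)$ is, for every $a$, the exact worst-case exponent over squared multi-observation losses.

## 5 Comparison to Metasample ERM

A *metasample ERM* inspects the features and chooses a nonempty list of $m$-tuples, each consisting of distinct data points. It then minimizes a convex combination of the losses on these tuples, with weights that also depend only on the features. The tuples may overlap. All four algorithms of FMMW have this form whenever they produce a metasample.

**Theorem 7.** For MINVAR, the constant class and the uniform design, every metasample ERM needs $\Omega\big((K/\sqrt\varepsilon)^{d(1-1/m)}\big)$ samples to guarantee expected excess risk $\varepsilon^2$.

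The proof is in §D. Whenever $\nu(a)>2$, we have $u(a)<1/2$, so metasample ERM is polynomially suboptimal for all large $m$. The gap is easiest to describe with a bounded number of samples per region.

**Corollary 8.** Let $K=\varepsilon^{-a}$, and ask for expected excess risk $\varepsilon^2$ from $O(K^d)$ samples.

1. This is possible for every kernel if $a\ge2/d+\log_2m$.
2. For MINVAR it is impossible if $a\le2/d+\log_2m-2.1$.
3. For MINVAR it is impossible by metasample ERM if $a<(m-1)/2$.

**Proof.** For part 1, take $u_j=\log_2(1+1/j)$ for $j\ge3$. Each window in (4) telescopes to 1, and $\sum_{j\ge2}u_j=\frac12+\log_2(2m/3)\le\log_2m$. Apply Theorem 4 with $u=0$.

For part 2, apply Theorem 5 with $u=1/(m+1)$. By Lemma 1, both terms in the minimum exceed $da$. Part 3 follows from Theorem 7. ∎

## 6 Conclusion and Future Work

When the conditional law is complicated, the optimal algorithm combines neighbors at many scales with weights of both signs. The number of scales that matter grows without bound.

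For fixed $m$ and $(m+1)u(a)<1$, Theorems 4 and 5 still apply, but we have not determined the exact exponent. It also remains to remove the $o(1)$ from the lower bound, and to prove it for design densities bounded away from zero.

## A Proofs for the Background and the Algorithm

**Proof of Lemma 1.** Part 1 is immediate.

For part 2, let $i$ be the last index with $2^ipu<1$, and put $y=2^iu$. Each earlier index $i'$ contributes at most $2^{i'}qu$ to $T(p)-T(p+q)$. Hence

$$T(p)-T(p+q)+qu\le qy+\min\{qy,\,1-py\}.$$

If $y\le1/(p+q)$, this is at most $2qy\le2q/(p+q)$. Otherwise it is at most $1-(p-q)y\le2q/(p+q)$.

For part 3, choose $r\ge0$ with $y=3\cdot2^ru\in[1,2)$. By (2) and $\log_2y\ge y-1$,

$$\Lambda(u)\ge r+\tfrac12-y\ge\log_2\tfrac1{3u}-\tfrac12>\log_2\tfrac1u-2.1.\qquad∎$$

**Proof of Lemma 2.** Let $D=\sum_j\partial/\partial x_j$. Call a homogeneous polynomial a *form*. We construct multilinear forms $U_p$ of degree $p$ with $DU_p=pU_{p-1}$, starting from

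$$U_0=1,\qquad U_1=\tfrac12(x_1+x_2),\qquad U_2=x_1x_2.$$

For $p\ge3$, we can choose $U_p$ to involve only $x_1,\dots,x_{2p-1}$. This is because, in $2p-1$ variables, $D$ maps the multilinear forms of degree $p$ onto those of degree $p-1$ (Gottlieb, 1966). Indeed, with the monomials orthonormal, $\|D^*V\|^2=\|DV\|^2+\|V\|^2$ for $V$ of degree $p-1$, so $D^*$ is injective.

With $\bar x=(x_1+x_2)/2$, Taylor's formula gives

$$U_m(x)=\bar x^m+\sum_{p=2}^m\binom mp\bar x^{m-p}\,U_p(x_1-\bar x,x_2-\bar x,\dots).\tag{5}$$

Evaluate forms of degree $m$ by the linear map

$$x_{j_1}\cdots x_{j_m}\ \mapsto\ \int\psi\;d\mathcal D_{X_{j_1}}\cdots d\mathcal D_{X_{j_m}}.$$

A product of $m$ linear forms evaluates to at most the product of the variation norms of the corresponding signed measures. By (A1), the measure corresponding to $x_j-\bar x$ has norm $O(\varepsilon^{u_j})$.

The term $p=2$ in (5) therefore evaluates to $O(\varepsilon)$. For $p\ge3$, each monomial of $U_p$ uses $p$ distinct indices up to $2p-1$. It contributes $O(\varepsilon^{u_p+\dots+u_{2p-1}})$, which is $O(\varepsilon)$ by (4). Finally, $\bar x^m-\frac12(x_1^m+x_2^m)$ is divisible by $(x_1-x_2)^2$, so it also evaluates to $O(\varepsilon)$.

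Define $Z$ by replacing each monomial of $U_m$ with $\psi(Y_{j_1},\dots,Y_{j_m})$. The indices in a monomial are distinct, so the conditional mean of $Z$ is the evaluation of $U_m$. ∎

**Proof of Lemma 3.** For $j\ge2$, let $\mathcal Q_j$ be the coarsest dyadic partition of $[0,1]^d$ with side at most $\varepsilon^{u_j}/K$. It has at most $2^dn\varepsilon^{-d(u_j-u)}$ cubes.

Order the cubes of $\mathcal Q_2$ so that every cube of every $\mathcal Q_j$ is a consecutive run. Assign them consecutive subintervals of $[0,1]$ with lengths equal to their masses. We can generate $X$ by drawing a uniform $V\in[0,1]$ and then sampling from the design conditioned on the corresponding cube. Each cube of each $\mathcal Q_j$ now corresponds to an interval.

Let $l_1$ be the largest power of two at most $1/n$. For $j\ge2$, let $l_j$ be the largest power of two at most $\varepsilon^{d(u_j-u)}/(2^{d+2}mn)$. Call $V$ *good* if, for each $j\ge2$, its dyadic interval of length $l_j$ lies within the interval of one cube of $\mathcal Q_j$. The remaining values have measure at most $\sum_jl_j|\mathcal Q_j|\le1/2$.

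Draw $2m-1$ independent batches, each of Poisson$(n)$ size. They use at most $4mn$ points except with probability $e^{-cn}$. Say that a dyadic interval $I$ of length $l_1$ *succeeds* if:

- each batch $j$ has exactly one value $V_j$ in $I$;
- $V_1$ is good;
- for each $j\ge2$, $V_j$ and $V_1$ share a dyadic interval of length $l_j$.

Successes are independent and give disjoint clusters. The success probability of $I$ is at least $c\prod_{j\ge2}(l_j/l_1)$ times the fraction of $I$ that is good. The expected number of successes is therefore at least $cn'$, and a Chernoff bound completes the proof. ∎

## B Proof of the Upper Bound

**Proof of Theorem 4.** Let $n$ be the stated maximum, rounded up, so that $n'\ge\varepsilon^{-2}$ in Lemma 3. Draw $Cn$ samples.

Except with probability $Ce^{-c/\varepsilon^2}$, every $A_e$ of mass at least $\sigma/4$ receives $4mn$ points and is retained. This follows from Lemma 3 applied to the conditional design, since a maximal family of disjoint clusters is within a factor $2m-1$ of a largest one. The exceptional event contributes $O(\varepsilon^2)$ to the expected excess risk.

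Let $E=\max_e|\bar Z_e-\langle\beta^*,\bar\phi_e\rangle|$, over retained $e$. Given the features, the variables $Z$ within one family are independent and bounded. Lemma 2 and (A3) thus give $\mathbb E E^2\le C\varepsilon^2$.

Let $e_0$ be a unit vector parallel to $\hat\beta-\beta^*$. By (A2), the set where $|\langle e_0,\phi\rangle|\ge3\eta$ has mass at least $\sigma/2$. Choose the sign of $e_0$ so that $\langle e_0,\phi\rangle\ge3\eta$ on mass at least $\sigma/4$, and take a net point $e$ within $\eta$ of $e_0$. Then $A_e$ has mass at least $\sigma/4$, and $\langle e_0,\phi\rangle\ge\eta$ on $A_e$. Outside the exceptional event,

$$\eta\|\hat\beta-\beta^*\|\le|\langle\hat\beta-\beta^*,\bar\phi_e\rangle|\le2E.$$

The expected excess risk is therefore $O(\varepsilon^2)$. Running the algorithm with a small constant multiple of $\varepsilon$ proves the first claim.

For the second, put $u=\min\{u(a),1/2\}$ and

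$$u_j=u+T(j)-T(j+1)\qquad(j\ge3).$$

By Lemma 1, this sequence is nonincreasing, lies in $[u,1/2]$, and has window sums $pu+(1-pu)_+\ge1$. Also $\sum_{j\ge2}(u_j-u)\le\Lambda(u)$. Now apply (3). ∎

## C Proof of the Lower Bound

Fix an even integer $H$, an integer $A\ge0$, and $u\in[\frac1{m+1},\frac12)$ such that $uH\ge2$ is an integer. For a large integer $b$, put

$$\tau=b^{-H},\quad K=b^A,\quad L=A+uH,\quad R=dL,\quad M=b^R,\quad n=\min\big\{M/b^d,\ \tau^{-2-d\Lambda(u)}/b\big\}.$$

In this section, constants may depend on $m,d,H,A,u$, but not on $b$.

**Proposition 9.** For large $b$, every learner using at most $n/2$ samples has expected excess risk at least $c\tau^2$ on some instance with constant MINVAR, Lipschitz constant $K$, and design density at most 3.

To deduce Theorem 5, take $A=\lfloor aH\rfloor$ and round $u$ up to a multiple of $1/H$. Given $\varepsilon$, take the largest $b$ with $c\tau^2>\varepsilon^2$, where we may assume $c\le1$. Then $\tau=\Theta(\varepsilon)$ and $K\le\varepsilon^{-a}$. As $H\to\infty$, the exponent of $n$ in $1/\tau$ tends to the one claimed.

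### C.1 The instances

**The forest.** Split $[0,1]^d$ into $M$ equal cubes and shrink each about its center. These are the *roots*, and they have *level* $u$. A node of level $\lambda<\frac12-\frac1H$ is split into $b^d$ equal cubes, which are shrunk to give its children, of level $\lambda+\frac1H$. The *leaves* have level $\frac12-\frac1H$. Write $v\succeq\ell$ if $v$ is the leaf $\ell$ or one of its ancestors.

Use a fixed shrinking factor close enough to 1 that the leaves have total volume at least $2/3$. Distinct nodes of level $\lambda$ are at distance at least $c\tau^\lambda/K$.

**The labels.** For $0\le i\le mR$, put $\sigma_i=2^{-i-1}$ and $y_i=c_1\sum_{j\le i}\sigma_j^{-m}$, with $c_1$ chosen so that $y_{mR}=1$. For small $\theta_0,\dots,\theta_{mR}$, define a law on $\{0,y_0,\dots,y_{mR}\}$ by

$$\Pr[Y\ge y_i]=\sigma_i(1+\theta_i).$$

Its probabilities are affine in the $\theta_i$ and bounded below. Its MINVAR is $c_1\sum_i(1+\theta_i)^m$. Given $\theta=(\theta_1,\dots,\theta_{mR})$ and $t\in[0,\tau]$, set

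$$\theta_0=g\Big(t-\sum_{i\ge1}\big((1+\theta_i)^m-1\big)\Big),\qquad g(z)=(1+z)^{1/m}-1.\tag{6}$$

Call the resulting law $P(\theta,t)$. Its MINVAR is $c_1(mR+1+t)$ for every $\theta$.

**The parameters.** Each leaf $\ell$ has a mass $\alpha_\ell\in[1,2]$. Each node $v$ of level $\lambda$ has an increment $\xi_v\in[-c_0\tau^\lambda,c_0\tau^\lambda]^{mR}$. The design picks a leaf with probability proportional to $\alpha_\ell$ and is uniform within it. On that leaf, the conditional law is $P(\theta(\ell),t)$, where

$$\theta(\ell)=\sum_{v\succeq\ell}\xi_v.$$

On the union of the leaves, $\theta$ is $Cc_0K$-Lipschitz and has size $O(\tau^u)=O(1/b)$. Extend each coordinate to $[0,1]^d$, preserving its Lipschitz constant and supremum norm. For a small constant $c_0$, we obtain an instance satisfying (A1)–(A3), with design density at most 3.

**Three reductions.** First, every design dominates half of the uniform distribution on the leaves. Averaging the learner's output under that distribution reduces the problem to estimating $t$. It therefore suffices to construct priors for $t=0$ and $t=\tau$ whose data distributions are at total variation distance $o(1)$.

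Second, we may give the learner independent Poisson$(\rho\alpha_\ell)$ numbers of samples in the leaves, where $\rho$ is $n$ divided by the total number of leaves. There are at least $n/2$ samples with probability $1-o(1)$, and given their number they are i.i.d. from the instance. The counts of (leaf, label) pairs are sufficient statistics.

Third, we may replace $g$ by its Taylor polynomial of degree $R$. Each conditional law changes by $O(b^{-R-1})=o(1/n)$, so the data distribution changes by $o(1)$. From now on, $P(\theta,t)$ is a polynomial of bounded degree.

Our priors will be independent across the $M$ trees. Until the last step, we work in one tree.

### C.2 Revealing configurations are rare

A *configuration* $S$ is a multiset of between 1 and $L$ leaves. Its elements are *points*, and $S(\ell)$ is the multiplicity of leaf $\ell$. Let $\mathcal T(S)$ be the union of the paths from the root to these leaves. The number of isomorphism types of $\mathcal T(S)$, with multiplicities, is bounded independently of $b$.

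The *closeness* of two points is the first level at which their paths from the root differ, or $1/2$ if they share a leaf.

Give each node $v$ a variable $z_v$, and put $x_\ell=\sum_{v\succeq\ell}z_v$. The *order* of a monomial in the $z_v$ is the sum of the levels of its factors. A polynomial in the $x_\ell$ is *negligible* if all its monomials in the $z_v$ have order at least 1.

**Definition 10.** A configuration $S$ is *revealing* if there are real weights $(w_\ell)$ on its distinct leaves, with $\sum_\ell w_\ell\ne0$, such that the following holds. For every $2\le p\le m$, there is a form $V_p(x)$ of degree $p$, with degree at most $S(\ell)$ in each $x_\ell$, for which

$$E_p=\sum_\ell w_\ell x_\ell^p+V_p(x)\tag{7}$$

is negligible.

For $p>m$, the form (7) is automatically negligible with $V_p=0$, since $pu\ge1$.

**Lemma 11.** The points of a revealing configuration can be ordered so that each point $j\ge2$ has closeness $c_j$ to some earlier point, and

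$$\sum_{j\ge2}(c_j-u)\ge\Lambda(u).$$

**Proof.** *Step 1: the ordering.* If $S(\ell)=1$, the coefficient of $z_\ell^2$ in $E_2$ is $w_\ell$. This monomial has order less than 1, so $w_\ell=0$.

Descend from the root, always choosing a child whose leaves have nonzero total weight. We reach a leaf $\ell_0$ with $w_{\ell_0}\neq0$, so $S(\ell_0)\ge2$. Take point 1 in $\ell_0$, and order the others by decreasing closeness $u_j$ to it. Thus $u_2=1/2$.

A *shell* is a maximal set of points with a common value $u_j<1/2$. A shell is *active* if it contains a leaf of nonzero weight. Such a leaf holds at least two points, so we can order each active shell to end with two points in one leaf.

Set $c_j=1/2$ if $j$ ends an active shell, and $c_j=u_j$ otherwise. For $j>|S|$, set $c_j=u_j=u$.

*Step 2: a window inequality.* Fix $p>S(\ell_0)$. Let $j^*$ be the first index at least $p$ that ends an active shell, and put $u^*=u_{j^*}$. If there is none, put $j^*=\infty$ and $u^*=u$. We claim that

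$$\sum_{j=p}^{2p-1}\max\{u_j,u^*\}\ge1.\tag{8}$$

Call the points below the level-$u_p$ node on the path to $\ell_0$ the *core*. They are point 1 and the points with $u_j>u_p$. There are fewer than $p$ of them, and by the choice of $\ell_0$ their leaves have total weight $\bar w\ne0$. The shells with closeness in $(u^*,u_p]$ are inactive. Call them the *middle shells*.

In $E_p$, set $x_\ell=s$ on the core, $x_\ell=s_i$ on the $i$th middle shell, and $x_\ell=0$ elsewhere. The result is $\bar ws^p+V$. The degree of $V$ in $s$ is at most the size of the core, and its degree in $s_i$ is at most the size of shell $i$.

The same substitution can be made in the variables $z_v$:

- put $z_v=s$ at the level-$u^*$ node on the path to $\ell_0$;
- put $z_v=s_i-s$ at the first nodes off that path that lead to shell $i$;
- put $z_v=0$ elsewhere.

Give $s$ order $u^*$, and give $s_i-s$ order equal to the closeness of shell $i$. Since $E_p$ is negligible, every monomial of $\bar ws^p+V$ in these variables has order at least 1.

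Now polarize. That is, replace each $s_i$ by one variable $t_j$ for each point $j$ of its shell. Take the unique polynomial that is symmetric and multiaffine in these variables and agrees with the original when they all equal $s_i$. This replaces $(s_i-s)^q$ by the average of $\prod_{j\in I}(t_j-s)$ over the $q$-subsets $I$ of the shell. We obtain

$$\bar ws^p+\tilde V=\sum_{|I|\le p}a_I\,s^{p-|I|}\prod_{j\in I}(t_j-s),$$

where $a_I\ne0$ implies $(p-|I|)u^*+\sum_{j\in I}u_j\ge1$.

Set $s=1$, set $t_j=1$ for $j<p$, and set $t_j=0$ for $j\ge p$. A monomial of $\tilde V$ that avoids all $t_j$ with $j\ge p$ would have degree at most $p-1$. Since $\tilde V$ is homogeneous of degree $p$, it vanishes at this point, and the left side is $\bar w\ne0$.

Hence $a_I\ne0$ for some $I\subseteq\{p,p+1,\dots\}$. The order of this term is at most the left side of (8), which proves the claim.

*Step 3: summing the windows.* We show that

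$$G(p):=\sum_{j\ge p}(c_j-u)\ge T(p)\qquad(p\ge3).$$

This is clear if $pu\ge1$, since then $T(p)=0$. For $pu<1$, use downward induction and Lemma 1. There are three cases.

(a) Suppose $p\le S(\ell_0)$. Then $c_p=1/2\ge2/(p+1)$, so $G(p)\ge\frac12-u+T(p+1)\ge T(p)$.

(b) Suppose $p>S(\ell_0)$ and $j^*\ge2p-1$. Then (8) reads $u_p+\dots+u_{2p-1}\ge1$, so $G(p)\ge1-pu+T(2p)=T(p)$.

(c) Suppose $p>S(\ell_0)$ and $j^*=p+q-1$ with $1\le q\le p-1$. The terms in (8) are nonincreasing, so the first $q-1$ of them sum to at least $(q-1)/p$. Since $c_{j^*}=1/2$,

$$G(p)\ge\frac{q-1}p+\frac12-qu+T(p+q).$$

It suffices to check that $\frac{q-1}p+\frac12\ge\frac{2q}{p+q}$. This is equivalent to

$$p(p-q-2)+2q(q-1)\ge0,$$

which is clear for $q\le p-2$. For $q=p-1$ it reads $2(p-1)(p-2)\ge p$, which holds for $p\ge3$.

Finally, $\sum_{j\ge2}(c_j-u)=\frac12-u+G(3)\ge\Lambda(u)$. ∎

We can now count revealing configurations. The total $\rho$-mass of the leaves in a tree is $n/M$. A point with closeness $c_j$ to a given point lies in a specified node of level $c_j-1/H$. That node has $\rho$-mass $(nb^d/M)\,\tau^{d(c_j-u)}\le\tau^{d(c_j-u)}$. There are boundedly many choices for the $c_j$ and for the indices of the earlier points. Therefore

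$$W:=\sum_{S\text{ revealing}}\rho^{|S|}\le C\,\frac nM\,\tau^{d\Lambda(u)}.\tag{9}$$

### C.3 Other configurations are insensitive to $t$

An *$S$-statistic* is a linear combination of products $\prod_jP_{y^{(j)}}(\theta(\ell_j),t)$. Here $\ell_1,\ell_2,\dots$ list the points of $S$, the $y^{(j)}$ are labels, and $P_y$ is the probability of label $y$. We regard it as a function $\Phi(\xi,t)$.

For $0\le r\le R$, let $\Xi_r$ be the set of allowed increments $\xi$ whose coordinates beyond the first $mr$ vanish at every node. Write

$$\|\Phi\|_r=\sup_{\xi\in\Xi_r,\ t\in[0,\tau]}|\Phi(\xi,t)|.$$

**Lemma 12.** Suppose $S$ is not revealing, $\Phi$ is an $S$-statistic, and $r<R$. Then for all $\xi\in\Xi_r$ and $t\in[0,\tau]$,

$$|\Phi(\xi,t)-\Phi(\xi,0)|\le\frac Cb\,\|\Phi\|_{r+1}.$$

**Proof.** Fix $\xi\in\Xi_r$ and $t$. Temporarily give each leaf its own copy $t_\ell$ of $t$, and let $w_\ell=\partial\Phi/\partial t_\ell$ at this point. Then $\partial_t\Phi=\sum_\ell w_\ell$.

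Fix $2\le p\le m$ and a primitive $p$th root of unity $\omega$. At each node $v$ of $\mathcal T(S)$, substitute $\omega^iz_v$ for the unused coordinate $mr+i$ of $\xi_v$, for $i=1,\dots,p$. This makes $\theta_{mr+i}(\ell)=\omega^ix_\ell$. The argument of $g$ in (6) decreases by

$$\sum_{i=1}^p\big((1+\omega^ix_\ell)^m-1\big)=p\binom mpx_\ell^p+\text{terms of higher degree}.$$

If every $\theta_0(\ell)$ were held fixed, $\Phi$ would have degree at most $S(\ell)$ in $x_\ell$, because the label probabilities are affine. Now take the degree-$p$ part of $\Phi$ in $z$, take real parts of its coefficients, and divide by $-p\binom mp$. The result is a form $E_p$ as in (7), with the same weights $w$ for every $p$.

As a polynomial in the unused coordinates, $\Phi$ has bounded degree and boundedly many variables. It is bounded by $\|\Phi\|_{r+1}$ on the allowed box. Rescaling that box to a unit cube shows that the coefficient of a monomial of order $\lambda$ in $E_p$ is at most $C\tau^{-\lambda}\|\Phi\|_{r+1}$ in absolute value. Orders are multiples of $1/H$, so for $\lambda<1$ this is at most $C\|\Phi\|_{r+1}/(b\tau)$.

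Consider the vector space of all tuples $(w,V_2,\dots,V_m)$ satisfying the degree constraints of Definition 10. Since $S$ is not revealing, $\sum_\ell w_\ell$ vanishes whenever all coefficients of order less than 1 in $E_2,\dots,E_m$ vanish. It is therefore a linear combination of those coefficients, with multipliers depending only on the isomorphism type of $S$.

Thus $|\partial_t\Phi|\le C\|\Phi\|_{r+1}/(b\tau)$. Integrate over $t$. ∎

### C.4 An unknown design prevents cancellation

Write $\alpha^S=\prod_\ell\alpha_\ell^{S(\ell)}$. Consider a function

$$F(\alpha,\xi,t)=F_0+\sum_S\alpha^S\,\Phi_S(\xi,t),\tag{10}$$

where $F_0$ is a constant and each $\Phi_S$ is an $S$-statistic. Call $F$ *invariant* if $\Phi_{\pi S}(\pi\xi,t)=\Phi_S(\xi,t)$ for every automorphism $\pi$ of the rooted tree.

**Lemma 13.** If $F$ is invariant, then for every $r$,

$$\sum_S\ \sup_{\xi\in\Xi_r}|\Phi_S(\xi,0)|\le C\sup_{\alpha,\ \xi\in\Xi_r}|F(\alpha,\xi,0)|.$$

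**Proof.** Let $B$ be the supremum on the right. Fix $S$ and $\xi^\circ\in\Xi_r$. Introduce parameters $q_v\in[0,1/L]$ for the non-root nodes of $\mathcal T(S)$, parameters $\kappa_\ell\in[1,2]$ for its leaves, and $\kappa_*\in[1,2]$.

Randomly color the whole tree by nodes of $\mathcal T(S)$ and a blank color $*$. The root is colored by itself. Independently, each child of a node colored $v$ takes the color $v'$ with probability $q_{v'}$, for each child $v'$ of $v$ in $\mathcal T(S)$. With the remaining probability it is blank. Children of blank nodes are blank.

Give a node colored $v$ the increment $\xi^\circ_v$, and give a blank node increment zero. Give each leaf the mass $\kappa$ of its color. These parameters are allowed, and the increments lie in $\Xi_r$.

The expectation of $F(\cdot,\cdot,0)$ is a polynomial in $(q,\kappa)$ of bounded degree in boundedly many variables. It is bounded by $B$ on a fixed box, so its coefficients are at most $CB$ in absolute value.

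Consider the coefficient of $\prod_vq_v\prod_\ell\kappa_\ell^{S(\ell)}$. Contributions come from a configuration $S'$ together with a coloring of $\mathcal T(S')$. A coloring with a blank node carries a factor $\kappa_*$, so it does not contribute. Any other coloring has probability equal to the product of the $q$'s of its non-root colors. It contributes exactly when it is an isomorphism from $\mathcal T(S')$ to $\mathcal T(S)$ that preserves multiplicities.

Such an isomorphism extends to an automorphism of the whole tree, so by invariance it contributes $\Phi_S(\xi^\circ,0)$. Every $S'$ in the orbit of $S$ contributes at least once. Hence

$$|\operatorname{orbit}(S)|\cdot|\Phi_S(\xi^\circ,0)|\le CB.$$

Take the supremum over $\xi^\circ$ and sum over the boundedly many orbits. ∎

### C.5 The priors

We use the duality between moment matching and polynomial approximation, in the tradition of Lepski et al. (1999) and Wu and Yang (2016).

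For a multiset $\zeta$ of (leaf, label) pairs, put

$$\mu_\zeta(\alpha,\xi,t)=\prod_{(\ell,y)\in\zeta}\alpha_\ell\,P_y(\theta(\ell),t).$$

Let $\mu=(\mu_\zeta)_{1\le|\zeta|\le L}$. Equip such vectors with the inner product $\langle\gamma,\gamma'\rangle=\sum_\zeta\rho^{|\zeta|}\gamma_\zeta\gamma'_\zeta$. Since $n\le M$, the weights $\rho^{|\zeta|}$ have bounded sum.

Let $\mathcal C_t$ be the convex hull of the vectors $\mu(\alpha,\xi,t)$ over all allowed $\alpha,\xi$. It is compact. Let $\delta$ be the distance between $\mathcal C_0$ and $\mathcal C_\tau$.

**Lemma 14.** For large $b$, we have $\delta\le C\tau\sqrt W+Cb^{-R}$.

**Proof.** Assume $\delta>0$, and let $\delta\gamma$ be the point of least norm in $\mathcal C_\tau-\mathcal C_0$. It is unique, so the unit vector $\gamma$ is invariant under tree automorphisms. For a suitable constant $F_0$, the function $F=F_0+\langle\gamma,\mu\rangle$ is invariant, has the form (10), and satisfies

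$$F(\alpha,\xi,0)\le0,\qquad F(\alpha,\xi,\tau)\ge\delta\qquad\text{for all }\alpha,\xi.$$

Define

$$\Delta_r=\sup_{\alpha,\ \xi\in\Xi_r}\big[F(\alpha,\xi,\tau)-F(\alpha,\xi,0)\big],\qquad B_r=\sum_{S\text{ not revealing}}\|\Phi_S\|_r.$$

The sign conditions give $\delta\le\Delta_0$, and $|F(\alpha,\xi,0)|\le\Delta_r$ for $\xi\in\Xi_r$.

Each $\mu_\zeta$ changes by $O(\tau)$ between $t=0$ and $t=\tau$. By Cauchy–Schwarz, revealing configurations thus contribute at most $C\tau\sqrt W$ to $\Delta_r$. Lemma 12 bounds the others, so for $r<R$,

$$\Delta_r\le C\tau\sqrt W+(C/b)B_{r+1}.$$

Lemmas 13 and 12 then give

$$B_r\le C\Delta_r+(C/b)B_{r+1}\le C\tau\sqrt W+(C/b)B_{r+1}.$$

Finally, $B_R\le\sum_\zeta\rho^{|\zeta|}|\gamma_\zeta|\le C$. Iterating the recursion and bounding $\Delta_0$ proves the lemma. ∎

**Proof of Proposition 9.** Choose priors $\Pi_0,\Pi_\tau$ on $(\alpha,\xi)$ whose mean vectors $\mathbb E_{\Pi_t}\mu(\cdot,\cdot,t)$ are at distance $\delta$. Reweight each in proportion to $\exp(\rho\sum_\ell\alpha_\ell)$. As in Aronow and Lopatto (2026), this cancels the exponential factor in the Poisson likelihood. The probability of observing the multiset $\zeta$ in the tree is now proportional to

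$$Q_t(\zeta)=\frac{\rho^{|\zeta|}}{\zeta!}\,\mathbb E_{\Pi_t}\mu_\zeta(\cdot,\cdot,t),$$

where $\zeta!$ is the product of the factorials of the multiplicities.

Since $Q_t(\emptyset)=1$, both vectors $\sqrt{Q_t}$ have Euclidean norm at least 1. Normalizing them is projection onto the unit ball, which cannot increase their distance. The squared Hellinger distance in one tree is therefore at most

$$\sum_\zeta\Big(\sqrt{Q_0(\zeta)}-\sqrt{Q_\tau(\zeta)}\Big)^2\le C\delta^2+2\sum_{j>L}\frac{(2n/M)^j}{j!}.$$

Here we used $\mu_\zeta\ge c$ for $|\zeta|\le L$.

Use the reweighted priors independently in all $M$ trees. Squared Hellinger distance is subadditive over products. By Lemma 14, (9) and $n/M\le b^{-d}$, the total is at most

$$C\Big(n\tau^{2+d\Lambda(u)}+Mb^{-2R}+Mb^{-d(L+1)}\Big)=O(1/b).$$

The two data distributions are thus at total variation distance $o(1)$, while their values of MINVAR differ by $c_1\tau$. Le Cam's two-point inequality gives expected excess risk at least $c\tau^2$ under one of the priors, and hence on some instance. ∎

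## D Proof of the Lower Bound for Metasample ERM

**Proof of Theorem 7.** Use labels $\{0,\frac12,1\}$, and write $s_1(x)=\Pr[Y\ge\frac12\mid x]$ and $s_2(x)=\Pr[Y=1\mid x]$. Then MINVAR equals $\frac12(s_1^m+s_2^m)$.

Let $h=B\sqrt\varepsilon/K$ for a large constant $B$. Let $\chi$ be the piecewise multilinear interpolation of independent random signs on $h\mathbb Z^d$. Put $s_2=\frac14+cKh\chi$, and define $s_1$ by $s_1^m+s_2^m=2^{-m}+4^{-m}$. For a small $c$ independent of $B$, and for small $\varepsilon$, this satisfies (A1). Its MINVAR is a constant, say $t$.

ERM returns a convex combination of the minima of its metasamples. A metasample at $x_1,\dots,x_m$ has downward bias

$$t-\mathbb E\min_jY_j=\frac12\sum_{i=1}^2\Big(\frac1m\sum_js_i(x_j)^m-\prod_js_i(x_j)\Big)\ge c\max_{j,j'}\big(s_2(x_j)-s_2(x_{j'})\big)^2.$$

The last step uses $\frac1m\sum_j a_j-\prod_j a_j^{1/m}\ge\frac1m(\sqrt{a_1}-\sqrt{a_2})^2$. This is the AM–GM inequality, applied after replacing $a_1$ and $a_2$ by their geometric mean.

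If $\|x-x'\|_\infty>2h$, then $\chi(x)$ and $\chi(x')$ are independent and centered, with variances at least $2^{-d}$. Any metasample of $\ell_\infty$-diameter greater than $2h$ therefore has bias at least $cB^2\varepsilon$, on average over the signs.

The probability that some $m$ of the $N$ points have diameter at most $2h$ is at most $N^m(4h)^{d(m-1)}$. Suppose this is at most $1/2$. All biases are nonnegative, so for some choice of signs the output has bias at least $cB^2\varepsilon/2$, which exceeds $\varepsilon$ for large $B$. Expected excess risk $\varepsilon^2$ thus requires $N\ge c\,h^{-d(1-1/m)}$. ∎
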